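\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\OP}{O_{\mathcal P}}

\title{Credit Risk: A Short Proof of the Error Rates for the\\ Closed Form Approximate Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deo and Juneja proposed a closed form substitute for the maximum likelihood estimator in intensity and logit models of corporate default with Gaussian covariates. Their main theorem states that if default probabilities are of order $\gamma$, and $\gamma^{-\delta}$ firms are observed for $\gamma^{-\zeta}$ periods, then the squared errors of the slope and the intercept are $\OP(\gamma^{\delta+\zeta-1}+\gamma^{\zeta})$. We give a short, elementary proof for all $\delta>0$ and $\zeta\in(0,1)$. The main difficulty is that firms leave the sample when they default. We treat the history of each firm as a centred partial sum stopped at default, and bound it by one application of the Cauchy--Schwarz inequality. This replaces the inclusion--exclusion expansion and the covariance calculations across firms in the original proof, and needs weaker dependence assumptions.\\
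\textit{Keywords - credit risk, default probabilities, logit models, default intensity model, closed form estimator, stopped sums.}
\end{abstract}

\section{Introduction}

\textbf{Overview:} Reduced form models of credit risk express the chance that a firm defaults in the next period through its current covariates $V_t$. Two common choices are the discrete intensity form $1-\exp(-e^{\beta^\top V_t-\alpha})$ (see, e.g., Duffie, Saita and Wang 2007) and the logit form $1/(1+e^{\alpha-\beta^\top V_t})$ (see, e.g., Shumway 2001). In both, the maximum likelihood estimator (MLE) has to be found numerically. For rare defaults and Gaussian covariates, Deo and Juneja (2019) estimate $\beta$ instead by averaging the covariates seen just before defaults and multiplying by the inverse covariance matrix. They then choose $\alpha$ to match the number of defaults. Their main result, Theorem 3.1, gives the error rates of these two estimators. (All numbering and comparisons refer to the arXiv version of their paper.)

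Their proof, the only one we know of, separates bias from noise. For the bias, they expand the survival probability by inclusion--exclusion, evaluate Gaussian exponential moments at arbitrarily many dates, and bound the resulting nested sums (their Lemmas 3.1, 3.2 and C.1). For the noise, they apply a Taylor expansion to a ratio and estimate a covariance sum over two firms and two dates, in three cases (their Lemma 3.3). The intercept takes a further three-part argument with a second order expansion.

The slope estimator has close relatives elsewhere. In neuroscience it is the whitened spike-triggered average, which maximises an expected Poisson log-likelihood (see Paninski 2003 for rates, and Park and Pillow 2011, Ramirez and Paninski 2014). Owen (2007) showed that infinitely imbalanced logistic regression depends on the rare class only through its mean, by way of an exponential tilt. Teplitsky and Zimmerman (2026) give a general framework for closed form surrogates to estimating equations. The particular difficulty in the default model is that the covariates are serially dependent and also determine when a firm leaves the sample.

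\medskip
\noindent\textbf{Main Contributions: 1.} We prove the theorem without separating bias from noise. After centring the covariates at $\Sigma\beta$, each firm contributes a martingale term, a small remainder, and a mean zero partial sum $S_t$ evaluated at its last period $\tau$. The firm either reaches the final period $T-1$ or defaults earlier. So, with $D_{t+1}$ its default indicator,
\[
\|S_\tau\|\le \|S_{T-1}\|+\sum_{t<T}\|S_t\|D_{t+1}.
\]
Each $S_t$ is of size at most $\sqrt T$, and each $D_{t+1}$ has conditional mean of order $\gamma$. The right side therefore has mean $O(\sqrt T(1+\gamma T))=O(\sqrt T)$. The only Gaussian calculation needed involves one firm at two dates.

\noindent\textbf{2.} The intercept needs no new probabilistic estimate. Its rate follows from that of the slope by an exact identity and the mean value theorem.

\noindent\textbf{3.} The proof uses less than the original assumptions. Covariances need only be summable over time, and no condition is placed on the covariances between different firms.

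\medskip
The other ingredients are familiar. Subtracting the conditional mean from an event indicator is standard in survival analysis (see, e.g., Andersen and Gill 1982). Deo and Juneja use this step, as well as the Gaussian moment generating function at two dates. Centring a ratio at its target is the classical device for ratio estimators (see, e.g., Cochran 1977). Stopped sums of weakly dependent variables have been studied together with maximal inequalities (see, e.g., Peligrad 1999). Here the rarity of defaults makes a maximal inequality unnecessary.

\medskip
\noindent\textbf{Outline:} Section 2 recalls the model and the estimators. Section 3 states the theorem and derives it from three short lemmas. Section 4 concludes. The lemmas are proved in the appendix.

\section{Approximate Maximum Likelihood Estimator}

\subsection{Discrete default model}
There are $m$ firms, all alive at time $0$. Firm $i$ has covariates $V_{i,t}\in\mathbb R^d$ for $0\le t<T$, some components of which may be common to all firms. As in Deo and Juneja (2019), the covariates are defined for all these $t$, whether or not the firm survives. Let $D_{i,t+1}$ be the indicator that firm $i$ defaults between $t$ and $t+1$. A firm defaults at most once. Its last period in the sample, and the total number of defaults, are
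\[
\tau_i=\min\big(\{t:D_{i,t+1}=1\}\cup\{T-1\}\big),\qquad N=\sum_{i,t}D_{i,t+1}.
\]
Here and below, $\sum_{i,t}$ runs over $1\le i\le m$ and $0\le t<T$.

Let $\mathcal F_t$ be generated by the covariates and default indicators with time index at most $t$, so that $\{\tau_i\ge t\}\in\mathcal F_t$. Given $\mathcal F_t$, the indicators $(D_{i,t+1}:i\le m)$ are independent, and
\begin{equation}\label{eq:model}
E(D_{i,t+1}\mid\mathcal F_t)=p(V_{i,t})\,\mathbb I(\tau_i\ge t),
\end{equation}
where the conditional default probability $p$ is specified in Section 3.1.

\subsection{Closed form estimators}
Let $\Sigma$ be the covariance matrix of $V_{i,t}$, taken to be known and invertible. The estimators are
\begin{equation}\label{eq:est}
\hat\beta=\Sigma^{-1}\,\frac{\sum_{i,t}V_{i,t}D_{i,t+1}}{N\vee1},
\qquad
\hat\alpha=\log\frac{\sum_{i,t}\exp(\hat\beta^\top V_{i,t})\,\mathbb I(\tau_i\ge t)}{N\vee1}.
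\end{equation}
Deo and Juneja divide by $N$. We write $N\vee1=\max(N,1)$ only to give the formulas a meaning when there are no defaults; see Remark~\ref{rem:zero}.

\section{Analysis of the Estimators}

\subsection{Asymptotic formulation}
Fix $\beta\in\mathbb R^d$, $\Sigma$, and constants $c,C>0$. For a rarity parameter $\gamma\in(0,1)$, let $\alpha=-\log(c\gamma)$ and
\begin{equation}\label{eq:p}
p(v)=c\gamma\,w(v)\,(1+H_\gamma(v)),\qquad w(v)=e^{\beta^\top v},\qquad |H_\gamma(v)|\le C\gamma\,w(v).
\end{equation}
These are conditions (3.1) and (3.2) of Deo and Juneja, which cover both the intensity and the logit model. Let $m=\lceil\gamma^{-\delta}\rceil$ and $T=\lceil\gamma^{-\zeta}\rceil$. Limits are taken as $\gamma\downarrow0$, and $X=\OP(a)$ means that $X/a$ is bounded in probability. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

\begin{assumption}\label{as}
For each $i$, the vectors $(V_{i,t}:0\le t<T)$ are jointly Gaussian, each with law $N(0,\Sigma)$. There is a constant $K$ such that, for all $\gamma$, $i$ and $s$,
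\[
\sum_{t<T}\big\|E(V_{i,s}V_{i,t}^\top)\big\|\le K.
\]
\end{assumption}

Deo and Juneja assume a stationary Gaussian process with $\|E(V_{i,t}V_{j,t+k}^\top)\|\le K_0\rho^k$ for all $i,j$ and some $\rho\in(0,1)$. The case $i=j$ gives Assumption~\ref{as} with $K=2K_0/(1-\rho)$.

Let $V\sim N(0,\Sigma)$. Since $Ee^{r\|V\|}<\infty$ for every $r$, \eqref{eq:p} gives
\begin{equation}\label{eq:mom}
E\big[(1+\|V\|^2)\,p(V)\big]=O(\gamma),\qquad E\big[p(V)^2\big]=O(\gamma^2).
\end{equation}

\subsection{Main result}

\begin{theorem}[Deo and Juneja 2019, Theorem 3.1]\label{thm}
Let Assumption~\ref{as} hold. For every $\delta>0$ and $\zeta\in(0,1)$,
\begin{enumerate}
\item $\|\hat\beta-\beta\|^2=\OP(\gamma^{\delta+\zeta-1})+\OP(\gamma^{\zeta})$,
\item $|\hat\alpha-\alpha|^2=\OP(\gamma^{\delta+\zeta-1})+\OP(\gamma^{\zeta})$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:zero}
The bounds tend to zero exactly when $\delta+\zeta>1$. In that case the proof shows that $P(N=0)\to0$, so the convention in \eqref{eq:est} has no effect. If $\delta+\zeta<1$, then $P(N\ge1)\le EN=O(\gamma mT)\to0$, and the statement needs some such convention.
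\end{remark}

Put
\[
n=\gamma mT,\qquad \varepsilon=n^{-1/2}+T^{-1/2}.
\]
Since $\varepsilon^2\le2(\gamma^{\delta+\zeta-1}+\gamma^\zeta)$, it suffices to show that both errors are $\OP(\varepsilon)$. For a scalar or vector valued function $f$ of the covariate $v$, define normalised sums over the periods at risk and over the defaults:
\[
A(f)=\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{\tau_i}f(V_{i,t}),
\qquad
B(f)=\frac1{cn}\sum_{i,t}f(V_{i,t})D_{i,t+1}.
\]
Taking norms and extending the inner sum to $T-1$ shows that
\begin{equation}\label{eq:crude}
E\|A(f)\|\le E\|f(V)\|.
\end{equation}
In particular, $Z_r:=A(e^{r\|v\|})=\OP(1)$ for each fixed $r$. Finally, let
\[
u(v)=v-\Sigma\beta,\qquad L(b)=A(e^{b^\top v}).
\]
Since $B(1)=N/(cn)$ and $e^{-\alpha}=c\gamma$, on $\{N\ge1\}$ the definitions \eqref{eq:est} become
\begin{equation}\label{eq:id}
\hat\beta-\beta=\Sigma^{-1}\frac{B(u)}{B(1)},
\qquad
e^{\hat\alpha-\alpha}-1=\frac{L(\hat\beta)-B(1)}{B(1)}.
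\end{equation}

Three lemmas, all under the hypotheses of the theorem, control these ratios. The first passes from defaults to periods at risk.

\begin{lemma}\label{lem:mart}
For $f=1$ and for $f=u$, $\ E\|B(f)-A(fw)\|=O(n^{-1/2}+\gamma)$.
\end{lemma}

The second is the key step. The weight $w$ shifts the mean of $V$ to $\Sigma\beta$, so $u(V)w(V)$ has mean zero. The lemma says that stopping at default preserves the usual square root cancellation.

\begin{lemma}\label{lem:stop}
$E\|A(uw)\|=O(T^{-1/2})$.
\end{lemma}

The third keeps the denominator away from zero.

\begin{lemma}\label{lem:low}
For each fixed $r\ge0$, $\ \sup_{\|b\|\le r}|\log L(b)|=\OP(1)$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm}:} Suppose first that $\delta+\zeta>1$, so that $\varepsilon\to0$. Since $\gamma=O(T^{-1/2})$, Lemmas~\ref{lem:mart} and~\ref{lem:stop} and Markov's inequality give
\begin{equation}\label{eq:B}
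B(u)=\OP(\varepsilon),\qquad B(1)=L(\beta)+\OP(\varepsilon).
\end{equation}
By Lemma~\ref{lem:low}, $1/L(\beta)=\OP(1)$. Hence $B(1)\ge L(\beta)/2>0$ with probability tending to one. On this event $N\ge1$, and \eqref{eq:id} holds with $1/B(1)=\OP(1)$. The first identity there gives $\hat\beta-\beta=\OP(\varepsilon)$.

In particular, $\|\hat\beta-\beta\|\le1$ with probability tending to one. On this event, the mean value theorem and $\|v\|\le e^{\|v\|}$ give
\[
|L(\hat\beta)-L(\beta)|\le\|\hat\beta-\beta\|\,Z_{\|\beta\|+2}=\OP(\varepsilon).
\]
By \eqref{eq:B} and the second identity in \eqref{eq:id}, $e^{\hat\alpha-\alpha}-1=\OP(\varepsilon)$. Thus $\hat\alpha-\alpha=\OP(\varepsilon)$.

It remains to treat the degenerate range $\delta+\zeta\le1$, where $n\le4$. By \eqref{eq:model} and \eqref{eq:mom}, both $N$ and $\sum_{i,t}\|V_{i,t}\|D_{i,t+1}$ have mean $O(n)=O(1)$. So $\hat\beta-\beta=\OP(1)$, and by Lemma~\ref{lem:low},
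\[
\hat\alpha-\alpha=\log(cn)+\log L(\hat\beta)-\log(N\vee1)=\log n+\OP(1).
\]
Both errors are $\OP(\varepsilon)$, because $1+|\log n|=O(n^{-1/2})$ for $0<n\le4$. \qed

\begin{remark}
One cannot simply replace $\tau_i$ by $T-1$ and bound the difference term by term. Defaults remove a fraction of order $\gamma^{1-\zeta}$ of the firm-periods, and this is much larger than $\varepsilon$ when $\zeta>2/3$ and $\delta\ge1$. The proof avoids this loss in two ways. For the slope, it keeps the cancellation within each stopped sum. For the intercept, it compares $B(1)$ and $L(\hat\beta)$ with the same random quantity $L(\beta)$, whose limit is never needed.
\end{remark}

\section{Conclusion}
The two terms in the error bound of Deo and Juneja come from two elementary estimates. Orthogonality of the centred default indicators gives $\gamma^{\delta+\zeta-1}$. A bound on the stopped sum of a single firm gives $\gamma^\zeta$. Firms are combined in the second estimate by the triangle inequality alone, which is why the dependence between their covariates never has to be computed.

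\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics} 10, 1100--1120.

Cochran, W. G. (1977). \emph{Sampling Techniques}, third edition. Wiley.

Deo, A. and Juneja, S. (2019). Credit risk: simple closed form approximate maximum likelihood estimator. arXiv:1912.12611. Published in \emph{Operations Research} 69 (2021), 361--379.

Duffie, D., Saita, L. and Wang, K. (2007). Multi-period corporate default prediction with stochastic covariates. \emph{Journal of Financial Economics} 83, 635--665.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. \emph{Journal of Machine Learning Research} 8, 761--773.

Paninski, L. (2003). Convergence properties of three spike-triggered analysis techniques. \emph{Network: Computation in Neural Systems} 14, 437--464.

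Park, I. M. and Pillow, J. W. (2011). Bayesian spike-triggered covariance analysis. \emph{Advances in Neural Information Processing Systems} 24.

Peligrad, M. (1999). Convergence of stopped sums of weakly dependent random variables. \emph{Electronic Journal of Probability} 4, paper 13.

Ramirez, A. D. and Paninski, L. (2014). Fast inference in generalized linear models via expected log-likelihoods. \emph{Journal of Computational Neuroscience} 36, 215--234. arXiv:1305.5712.

Shumway, T. (2001). Forecasting bankruptcy more accurately: a simple hazard model. \emph{Journal of Business} 74, 101--124.

Teplitsky, Y. and Zimmerman, R. (2026). An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.

\endgroup

\appendix
\section{Proofs of Lemmas \ref{lem:mart}, \ref{lem:stop} and \ref{lem:low}}

\noindent\textbf{Proof of Lemma~\ref{lem:mart}:} Let $\xi_{i,t}=f(V_{i,t})\big(D_{i,t+1}-E(D_{i,t+1}\mid\mathcal F_t)\big)$. By \eqref{eq:model} and \eqref{eq:p},
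\[
B(f)-A(fw)=\frac1{cn}\sum_{i,t}\xi_{i,t}+A(fwH_\gamma).
\]
By \eqref{eq:crude}, the last term has expected norm at most $C\gamma\,E[\|f(V)\|w(V)^2]=O(\gamma)$.

The $\xi_{i,t}$ are orthogonal in $L^2$. For different dates, this holds because $\xi_{i,t}$ is $\mathcal F_{t+1}$-measurable and $E(\xi_{i,t}\mid\mathcal F_t)=0$. For different firms at the same date, it follows from conditional independence. The conditional variance of an indicator is at most its conditional mean, so by \eqref{eq:mom},
\[
E\Big\|\frac1{cn}\sum_{i,t}\xi_{i,t}\Big\|^2
\le\frac{mT}{c^2n^2}\,E\big[\|f(V)\|^2p(V)\big]=O(1/n).
\]
Taking square roots completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:stop}:} Fix a firm and drop its index. Put $g=uw$ and $S_t=\sum_{s=0}^t g(V_s)$. By the triangle inequality over firms, it suffices to show that $E\|S_\tau\|=O(\sqrt T)$, with a constant that does not depend on the firm.

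\smallskip
\noindent\textbf{Step 1: Fixed times.} If $W\sim N(0,\Gamma)$, then reweighting by $e^{a^\top W}/Ee^{a^\top W}$ changes its law to $N(\Gamma a,\Gamma)$. This follows by comparing moment generating functions, and holds for singular $\Gamma$ as well. Take $W=(V_s,V_t)$ and $a=(\beta,\beta)$, and write $G=E(V_sV_t^\top)$. After reweighting, $u(V_s)$ and $u(V_t)$ have means $G\beta$ and $G^\top\beta$ and cross-covariance $G$. Hence
\[
E\big[g(V_s)^\top g(V_t)\big]=E\big[w(V_s)w(V_t)\big]\,\big(\operatorname{tr}G+(G\beta)^\top(G^\top\beta)\big).
\]
Since $\|G\|\le K$, this is at most $E[w(V)^2]\,(d+K\|\beta\|^2)\,\|G\|$. Summing over pairs of dates and using Assumption~\ref{as},
\begin{equation}\label{eq:S}
E\|S_t\|^2\le K_1T\quad\text{for all }t<T,\qquad K_1=K(d+K\|\beta\|^2)\,E[w(V)^2].
\end{equation}

\noindent\textbf{Step 2: The default time.} Either $\tau=T-1$ or $D_{\tau+1}=1$. Therefore
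\[
\|S_\tau\|\le\|S_{T-1}\|+\sum_{t<T}\|S_t\|D_{t+1}.
\]
As $S_t$ is $\mathcal F_t$-measurable, \eqref{eq:model} gives $E[\|S_t\|D_{t+1}]\le E[\|S_t\|\,p(V_t)]$. By the Cauchy--Schwarz inequality, \eqref{eq:S} and \eqref{eq:mom},
\[
E\|S_\tau\|\le\sqrt{K_1T}\,\Big(1+T\sqrt{E[p(V)^2]}\Big)=\sqrt{K_1T}\,\big(1+O(\gamma T)\big).
\]
This is $O(\sqrt T)$ because $\zeta<1$. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:low}:} A firm that does not default is at risk in all $T$ periods, so $0\le1-A(1)\le N/m$. Since $EN/m\le T\,Ep(V)=O(\gamma T)\to0$, we have $A(1)\to1$ in probability. For $\|b\|\le r$, both $L(b)$ and $L(-b)$ are at most $Z_r$, while $A(1)^2\le L(b)L(-b)$ by the Cauchy--Schwarz inequality. Thus
\[
A(1)^2/Z_r\le L(b)\le Z_r,
\]
and the lemma follows from $Z_r=\OP(1)$. \qed

\end{document}
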